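# A Riccati dichotomy for analytic max-plus evolution operators on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-plus fundamental solutions for operator differential Riccati equations reduce dynamic programming, for an open set of quadratic terminal payoffs, to algebra on three operators. A quantitative converse is established. It applies to any max-plus integral operator on a Hilbert space whose value is attained and is locally analytic in the state and the quadratic payoff. Consider an $n$-dimensional ball of initial states on which the optimal terminal state has rank $n$. Either the operator is given at each of these states by a Riccati linear fractional formula, or approximating its value functionals to accuracy $\epsilon$ requires a linear space whose dimension has exact order $(\log 1/\epsilon)^n$. In the second case, a dense set of payoffs also yields value functionals whose restrictions to a line have no single-valued continuation off a set of zero capacity.

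The result is applied to analytic systems with additive control and quadratic control cost, near an equilibrium with controllable linearization. In finite dimensions, the second case occurs at all but finitely many short horizons unless the problem is linear-quadratic. For semilinear equations with unbounded generators it occurs at arbitrarily short horizons, under backward uniqueness and an order or growth condition on the nonlinearity.

## 1. Introduction

This paper asks how far the finite description of dynamic programming given by the operator differential Riccati equation

$$\dot{\mathcal P}=\mathcal A'\mathcal P+\mathcal P\mathcal A+\mathcal P\sigma\sigma'\mathcal P+\mathcal C \tag{1.1}$$

can extend beyond linear-quadratic control. McEneaney [18] constructed a max-plus fundamental solution for the matrix equation. Dower and McEneaney [6] did so on Hilbert spaces with $\mathcal A$ unbounded, and related constructions appear in [5, 7, 22]. In each case a quadratic kernel, specified by three operators, propagates an open set of quadratic terminal payoffs.

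Dynamic programming is max-plus linear for nonlinear systems too. One might therefore hope that some nonlinear problems admit a similar description using higher-degree polynomials, rational functions, or a specially chosen basis. Failing that, one might hope for a basis in which expansions converge unusually fast.

For analytic problems, a single third derivative is shown to decide these questions. It is the third derivative of the value with respect to the linear part of the payoff. If it vanishes identically at a state, then the value there obeys a Riccati formula. If it does not, and the optimal terminal state depends nondegenerately on the initial state, then two conclusions follow.

* The Kolmogorov widths of the value functionals on an $n$-dimensional ball decay like $\exp(-\Theta(N^{1/n}))$, as for the class of all bounded analytic functions of $n$ variables (Theorem 3.1). One scalar nonlinearity suffices to produce the full exponent.
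* For a dense set of payoffs, the value functional is not entire, rational or meromorphic, nor a finite composition of such functions (Theorem 3.3).

These two results concern one time horizon. They assume no regularity of the kernel, no generator, and no invariance of the approximating space. Theorem 4.5 then shows, under the hypotheses summarized in the abstract, that the Riccati alternative holds at all short horizons only for linear dynamics with quadratic running payoff.

The closest earlier lower bound is that of Gaubert, McEneaney and Qu [10], which concerns approximation of a given function by maxima of quadratics with a prescribed Hessian. Exact finite-dimensional closure has been studied through invariant subspaces of differential operators [9] and through estimation algebras in stochastic filtering [12, 15]. Those theories work with a generator and address exact representation. Power series, polynomial and lifting methods for nonlinear value functions are developed in [17, 14, 8].

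Several ingredients used here are classical. Theorem 3.3 is modelled on the Fuchs–Painlevé characterization of the scalar Riccati equation by the absence of movable branch points [13]. Lemma 2.4 is a coefficient form of the familiar square-root singularity of the inviscid Burgers equation [3]. The width estimate uses an interpolation determinant, in the spirit of [4], and the continuation result uses Pólya's Hankel determinant criterion [20].

Section 2 defines the class of operators and computes their response to rank-one changes of the payoff. The two obstructions are derived in Section 3. Section 4 treats semilinear control systems and gives examples, and Section 5 concludes. The appendices contain the classical facts used and a short-horizon existence argument.

## 2. Dynamic programming for quadratic payoffs

### 2.1. Max-plus integral operator

Let $\mathscr X$ be a real Hilbert space. Let $\mathscr U$ be the Banach space of functionals

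$$u(y)=\tfrac12\langle y,\mathcal My\rangle+\langle\eta,y\rangle+u(0), \tag{2.1}$$

where $\mathcal M$ is bounded and self-adjoint and $\eta\in\mathscr X$. A vector $\eta$ is identified with the payoff $\langle\eta,\cdot\rangle$. Given any kernel $k:\mathscr X\times\mathscr X\to\mathbb R\cup\{-\infty\}$, define

$$W(x,u)\doteq\int_{\mathscr X}^{\oplus}k(x,y)\otimes u(y)\,dy=\sup_{y\in\mathscr X}\{k(x,y)+u(y)\}. \tag{2.2}$$

In optimal control, $k(x,y)$ is the best running payoff among trajectories joining $x$ to $y$ over a fixed horizon. It may equal $-\infty$ for most $y$.

**Assumption 2.1.** There are open balls $\mathscr O\subset\mathscr X$ and $\Omega\subset\mathscr U$, the latter centred at zero, such that the supremum in (2.2) is finite and attained on $\mathscr O\times\Omega$. Moreover, $W$ extends from $\mathscr O\times\Omega$ to a bounded holomorphic function on the product of the concentric complex balls with three times the radii.

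If $W$ is real analytic near a point, the second requirement is met by shrinking the balls. Centring $\Omega$ at zero loses nothing, since a reference payoff can be absorbed into $k$. In particular, the reference payoff may be one of the basis functionals $\frac12\langle y-z,\mathcal M(y-z)\rangle$ of [6].

Any maximizer $y$ in (2.2) satisfies $W(x,u+v)\ge W(x,u)+v(y)$ for all $v\in\mathscr U$. Hence

$$D_uW(x,u)[v]=v(y). \tag{2.3}$$

The maximizer is therefore unique. It equals the analytic map $y(x,u)\doteq\nabla_\eta W(x,u)$. Write

$$V(x)\doteq W(x,0),\qquad F(x)\doteq y(x,0),\qquad \mathcal G(x)\doteq D_\eta y(x,0).$$

As $W(x,\cdot)$ is convex, $\mathcal G(x)$ is self-adjoint and non-negative.

### 2.2. Riccati points

**Definition 2.2.** A state $x\in\mathscr O$ is a *Riccati point* if, with $V,F,\mathcal G$ evaluated at $x$,

$$\begin{aligned}W(x,u)={}&V+u(0)+\tfrac12\langle F,\mathcal M(\mathcal I-\mathcal G\mathcal M)^{-1}F\rangle\\&+\langle\eta,(\mathcal I-\mathcal G\mathcal M)^{-1}F\rangle+\tfrac12\langle\eta,(\mathcal I-\mathcal G\mathcal M)^{-1}\mathcal G\eta\rangle\end{aligned} \tag{2.4}$$

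for all $u\in\Omega$ with $\|\mathcal G\|\,\|\mathcal M\|<1$.

In a linear-quadratic problem, $V$ is quadratic, $F$ is linear and $\mathcal G$ is constant. The Hessian of (2.4) in $x$ is then the solution of (1.1) with initial value $\mathcal M$.

**Lemma 2.3.** *A state $x$ is a Riccati point if and only if $D_u^3W(x,u)[e,e,e]=0$ for all $u\in\Omega$ and $e\in\mathscr X$. The states that are not Riccati points form an open set, which is either empty or dense in $\mathscr O$.*

*Proof.* Necessity follows from (2.4) and analyticity.

Conversely, suppose that the third derivatives vanish. Then (2.4) holds when $\mathcal M=0$. Its right-hand side equals

$$V+\max_{a\in\mathscr X}\{u(F+\mathcal G^{1/2}a)-\tfrac12\|a\|^2\},$$

so it also satisfies (2.3), with its own maximizer. Replace $\mathcal M$ by $s\mathcal M$. Both sides of (2.4) then become analytic solutions $U(s,\eta)$ of

$$\partial_sU=\tfrac12\langle\nabla_\eta U,\mathcal M\nabla_\eta U\rangle$$

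with the same value at $s=0$. This equation determines all Taylor coefficients in $s$. The two sides thus agree near $u=0$, and hence on the convex set in Definition 2.2.

The last assertion follows from analyticity in $x$. $\square$

### 2.3. Rank-one changes of the payoff

Fix $(\bar x,\bar u)\in\mathscr O\times\Omega$. For $e\in\mathscr X$, set $\theta_e(y)\doteq\langle e,y-y(\bar x,\bar u)\rangle$. With derivatives evaluated at $(\bar x,\bar u)$, define

$$\ell_e(h)\doteq\langle e,D_xy\,h\rangle,\qquad\gamma_e\doteq D_u^2W[e,e],\qquad\rho_e\doteq\tfrac12D_u^3W[e,e,e].$$

These are respectively linear, quadratic and cubic in $e$. For small $\nu$, consider the payoff and expansion

$$u_{e,\nu}\doteq\bar u+\frac{\nu}{2(1+\gamma_e\nu)}\,\theta_e^2,\qquad W(\bar x+h,u_{e,\nu})=\sum_{k\ge0}g_k(h;\nu), \tag{2.5}$$

where $g_k$ is homogeneous of degree $k$ in $h$. Let $\kappa_j$ denote the Catalan numbers (Appendix A).

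**Lemma 2.4.** *The terms $g_0$ and $g_1$ are independent of $\nu$. For $k\ge2$, $g_k$ is a polynomial in $\nu$, and*

$$g_k(h;\nu)=\frac{\kappa_{k-2}}{k}\,\rho_e^{\,k-2}\,\ell_e(h)^k\,\nu^{2k-3}+\text{lower powers of }\nu. \tag{2.6}$$

*Proof.* Fix $h$, drop the subscript $e$, and write $\ell=\ell_e(h)$. Define

$$g(r,s,\lambda)\doteq W(\bar x+rh,\ \bar u+s\theta+\tfrac12\lambda\theta^2),\qquad\zeta\doteq\partial_sg.$$

By (2.3), $\zeta$ is the value of $\theta$ at the maximizer, and $\partial_\lambda g=\frac12\zeta^2$. Thus $\partial_\lambda\zeta=\zeta\,\partial_s\zeta$. With $Z(r,s)\doteq\zeta(r,s,0)$, the unique analytic solution of this Cauchy problem satisfies

$$\zeta=Z(r,s+\lambda\zeta).$$

By the definitions of $\ell,\gamma,\rho$,

$$Z(r,s)=\ell r+\gamma s+\rho s^2+\sum_{2i+j\ge3}z_{ij}\,r^is^j.$$

Now put $s=0$, $\nu=\lambda/(1-\gamma\lambda)$ and $\chi=(1-\gamma\lambda)\zeta$. The payoff becomes $u_{e,\nu}$. Since $\lambda\zeta=\nu\chi$ and $d\lambda/d\nu=(1-\gamma\lambda)^2$,

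$$\chi=\ell r+\rho\nu^2\chi^2+\sum_{2i+j\ge3}z_{ij}\,r^i\nu^j\chi^j,\qquad\partial_\nu g=\tfrac12\chi^2. \tag{2.7}$$

Uniqueness in the implicit function theorem gives $\chi=0$ at $r=0$. Write $\chi=\sum_{k\ge1}\chi_k(\nu)r^k$.

It is claimed that $\chi_k$ is a polynomial of degree at most $2k-2$, in which $\nu^{2k-2}$ has coefficient $\kappa_{k-1}\rho^{k-1}\ell^k$. This holds for $\chi_1=\ell$. For $k\ge2$, the right-hand side of the first equation in (2.7) involves only $\chi_1,\dots,\chi_{k-1}$ at order $r^k$. By induction, the term indexed by $(i,j)$ contributes degree at most

$$j+2(k-i)-2j=2k-(2i+j)\le2k-3.$$

Only $\rho\nu^2\chi^2$ can reach degree $2k-2$, and the Catalan recursion gives the claimed coefficient.

It follows that $\chi^2=O(r^2)$. For $k\ge2$, its coefficient of $r^k$ has degree at most $2k-4$ in $\nu$, with top coefficient $\kappa_{k-1}\rho^{k-2}\ell^k$. Integrating the second equation in (2.7), and using $\kappa_{k-1}/(2(2k-3))=\kappa_{k-2}/k$, yields (2.6). $\square$

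The top coefficient in (2.6) involves no derivative of $W$ of order above three. Higher-order features of the kernel therefore cannot cancel it.

## 3. Obstructions to a finite representation

### 3.1. Approximation by linear spaces

For a compact set $K\subset\mathscr O$, the Kolmogorov widths [19] of the value functionals are

$$d_N(K)\doteq\inf_{\substack{\mathscr V\subset C(K)\\ \dim\mathscr V\le N}}\ \sup_{u\in\Omega}\ \inf_{v\in\mathscr V}\ \|W(\cdot,u)-v\|_{C(K)}. \tag{3.1}$$

The linear space $\mathscr V$ may be chosen with full knowledge of the problem. The coefficients of $v$ may depend on $u$ in any way.

**Theorem 3.1.** *Let Assumption 2.1 hold. Let $K\subset\mathscr O$ be a closed ball of positive radius in an affine subspace $x_0+\mathscr Z$ of finite dimension $n\ge1$. Suppose that $DF(x)$ is injective on $\mathscr Z$ for some $x\in K$. Then either every point of $K$ is a Riccati point, or there are $c_1,c_2,c_3>0$ such that*

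$$\exp(-c_1N^{1/n})\le d_N(K)\le c_2\exp(-c_3N^{1/n})\qquad\text{for all }N\ge1. \tag{3.2}$$

*Proof.* Let $\mu\ge1$ exceed the supremum of the modulus of the holomorphic extension of $W$. That extension is defined on the complex ball concentric with $K$ of twice its radius. Taylor polynomials of degree $m$ therefore approximate every $W(\cdot,u)$ on $K$ with error at most $\mu2^{-m}$. They lie in a space of dimension $\binom{m+n}{n}$, which gives the upper bound.

For the lower bound, suppose that some point of $K$ is not a Riccati point.

*Step 1: a finite-parameter subfamily.* By Lemma 2.3, there is an $e_0$ for which $D_u^3W[e_0,e_0,e_0]$ is not identically zero on $K\times\Omega$. The Gram determinant of $D_xy|_{\mathscr Z}$ is not identically zero there either. By analyticity, both are non-zero at some $(\bar x,\bar u)$ with $\bar x$ in the relative interior of $K$. Use this point in Section 2.3.

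Choose linear coordinates $h_1,\dots,h_n$ on $\mathscr Z$. By injectivity, there are $e_1,\dots,e_n\in\mathscr X$ with $\ell_{e_i}(h)=h_i$ on $\mathscr Z$. Define

$$e(b)\doteq e_0+\sum_{i=1}^n b_ie_i,\qquad\omega\doteq(\nu,b),\qquad\Phi(h,\omega)\doteq W(\bar x+h,u_{e(b),\nu}).$$

Fix $r>0$ small enough that the following hold on the complex polydisc of radius $r$:

* $\Phi$ is holomorphic and bounded by $\mu$;
* $|\rho_{e(b)}|\ge|\rho_{e_0}|/2$;
* real points $(h,\omega)$ correspond to states in $K$ and payoffs in $\Omega$.

*Step 2: a unitriangular matrix.* Let square brackets denote extraction of a Taylor coefficient. For a multi-index $\alpha$ with $|\alpha|=k\ge2$, define a functional acting on functions of $\omega$ by

$$L_\alpha\varphi\doteq\frac{k\,\alpha!}{k!\,\kappa_{k-2}}\,[b^\alpha]\Big(\rho_{e(b)}^{\,2-k}\,[\nu^{2k-3}]\varphi\Big).$$

Lemma 2.4 shows that $[\nu^{2k-3}]$ annihilates $g_j$ for $j<k$. Moreover,

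$$[b^\alpha]\,(\ell_{e_0}(h)+b\cdot h)^k=\frac{k!}{\alpha!}\,h^\alpha.$$

Consequently,

$$L_\alpha\Phi(h,\cdot)=h^\alpha+O(|h|^{k+1}). \tag{3.3}$$

List the multi-indices with $2\le|\alpha|\le m$ as $\alpha_1,\dots,\alpha_q$, in order of increasing degree. By (3.3),

$$\det\big([h^{\alpha_i}]L_{\alpha_j}\Phi\big)_{i,j=1}^q=1. \tag{3.4}$$

Cauchy's formula represents each of $[h^{\alpha_i}]$ and $L_{\alpha_j}$ by a measure on a torus of radius $r/4$. These measures have total variation at most $B^m$, with $B\ge1$ independent of $m$. Set

$$\Delta(h^1,\dots,h^q,\omega^1,\dots,\omega^q)\doteq\det\big(\Phi(h^i,\omega^j)\big)_{i,j=1}^q.$$

Expanding over permutations shows that the integral of $\Delta$ against the product of these $2q$ measures is the determinant in (3.4). Hence

$$1\le B^{2mq}\sup|\Delta|, \tag{3.5}$$

where the supremum is over the closed polydisc of radius $r/4$.

*Step 3: comparison with the widths.* Given $N$, take the least $m\ge2$ for which $q\ge2N$. Then $m=O(N^{1/n})$ and $q\le(m+1)^n$. Let $d_N(K)<\delta\le\mu$.

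At real arguments, the matrix defining $\Delta$ differs entrywise by at most $\delta$ from a matrix of rank at most $N$. All its singular values are at most $q\mu$, and the last $q-N$ are at most $q\delta$. Thus

$$|\Delta|\le(q\mu)^q(\delta/\mu)^{q/2}$$

at real arguments, while $|\Delta|\le(q\mu)^q$ throughout the polydisc of radius $r$. Lemma A.1, whose exponent is independent of the number of variables, together with (3.5) gives

$$1\le B^{2mq}(q\mu)^q(\delta/\mu)^{q/4}.$$

Therefore $\delta\ge\mu\,(B^{2m}q\mu)^{-4}$. Letting $\delta$ decrease to $d_N(K)$ proves the lower bound. $\square$

**Remark 3.2.** By (3.2), the least dimension that achieves accuracy $\epsilon$ has exact order $(\log1/\epsilon)^n$ as $\epsilon\to0$. For a linear-quadratic problem, dimension $(n+1)(n+2)/2$ gives zero error. The constants in (3.2) depend on the problem, the balls and $n$. No uniformity in $n$ is asserted.

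### 3.2. Analytic continuation

Call a holomorphic germ at $0\in\mathbb C$ *globally single-valued* if it extends holomorphically to $\mathbb C\setminus E$, for some closed set $E\not\ni0$ of zero logarithmic capacity.

This class contains all meromorphic functions that are regular at zero. It also contains every regular germ built from them by finitely many sums, products and compositions, since such a function is holomorphic off a closed countable set. Restrictions to lines of feedforward networks with $\tanh$ or logistic activations are examples, whatever their width and depth.

**Theorem 3.3.** *Let Assumption 2.1 hold. Suppose that $x\in\mathscr O$ is not a Riccati point and that $DF(x)h\ne0$. Then the germ $r\mapsto W(x+rh,u)$ fails to be globally single-valued for a dense set of $u\in\Omega$.*

*Proof.* Take $\bar x=x$. By Lemma 2.3 and analyticity, for $\bar u$ in a dense open subset of $\Omega$, neither $e\mapsto\rho_e$ nor $e\mapsto\ell_e(h)$ is the zero polynomial. Fix such a $\bar u$, and choose $e$ so that $\rho\doteq\rho_e$ and $\ell\doteq\ell_e(h)$ are both non-zero. It suffices to show that $u_{e,\nu}$ has the stated property for almost every small real $\nu$.

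Write $g(r)\doteq W(x+rh,u_{e,\nu})$ and

$$g'(r)-g'(0)=\sum_{j\ge0}b_j(\nu)\,r^{j+1}.$$

By Lemma 2.4, $b_j$ is a polynomial of degree $2j+1$ with leading coefficient $\kappa_j\rho^j\ell^{j+2}$. The Hankel determinants of the Catalan numbers equal one, so

$$H_m(\nu)\doteq\det\big(b_{i+j}(\nu)\big)_{i,j=0}^{m-1}=\rho^{m(m-1)}\ell^{m(m+1)}\,\pi_m(\nu), \tag{3.6}$$

where $\pi_m$ is monic of degree $2m^2-m$.

Suppose that $g$ is globally single-valued, with exceptional set $E$. Then $g'(1/z)-g'(0)$ is holomorphic off the compact set $\{0\}\cup\{1/r:r\in E\}$, which has zero capacity. Theorem A.2 gives $|H_m(\nu)|^{1/m^2}\to0$. By (3.6), for every $\delta>0$, the parameter $\nu$ belongs to

$$\bigcup_{m_0\ge1}\ \bigcap_{m\ge m_0}\big\{\nu\in\mathbb R:\ |\pi_m(\nu)|\le\delta^{2m^2-m}\big\}.$$

This is an increasing union of sets of measure at most $4\delta$, by Lemma A.3. As $\delta$ is arbitrary, such $\nu$ form a null set. $\square$

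**Corollary 3.4.** *Let Assumption 2.1 hold, with $F$ non-constant. Suppose that for every $u\in\Omega$, the restriction of $W(\cdot,u)$ to each line segment in $\mathscr O$ extends to an entire function. Then (2.4) holds throughout $\mathscr O$, with $\mathcal G$ constant. If all these value functionals are quadratic, then $V$ is quadratic and $F$ is affine.*

*Proof.* By Theorem 3.3, every point of the dense set $\{DF\ne0\}$ is a Riccati point. By Lemma 2.3, so is every point of $\mathscr O$.

Fix $x,h,e$, and let $\gamma(r)\doteq\langle e,\mathcal G(x+rh)e\rangle$. Apply (2.4) to the payoff $s\langle e,\cdot\rangle+\frac12\lambda\langle e,\cdot\rangle^2$ and take a second difference in $s$. This shows that $\gamma/(1-\lambda\gamma)$ extends to an entire function for every small real $\lambda$, including zero. Hence $\gamma$ is entire and omits $1/\lambda$ for all small real $\lambda\neq0$. By Picard's theorem it is constant, and so is $\mathcal G$.

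In the quadratic case, the same payoffs show that $V$, $\langle e,F\rangle$ and $\langle e,F\rangle^2$ are polynomials of degree at most two. Thus $F$ is affine. $\square$

## 4. Semilinear control systems

### 4.1. Optimal control problem

Consider the problem of [6] with a nonlinear drift and a general running payoff:

$$\dot\xi=\mathcal A\xi+f(\xi)+\sigma w,\qquad\xi(0)=x, \tag{4.1}$$

$$W_t(x,u)\doteq\sup_{\|w\|_{L^2([0,t];\mathscr W)}\le1}\left\{\int_0^t\Big(c(\xi(s))-\tfrac12\|w(s)\|^2\Big)\,ds+u(\xi(t))\right\}. \tag{4.2}$$

Solutions of (4.1) are mild. The bound on $w$ localizes the problem and will be inactive at the optimum. The value agrees with the unconstrained value whenever the latter has an optimal input of norm at most one. Maximizing first over inputs with a given terminal state puts (4.2) in the form (2.2).

**Assumption 4.1.** The operator $\mathcal A$ generates a $C_0$-semigroup on $\mathscr X$, and $\sigma$ is bounded from a Hilbert space $\mathscr W$ to $\mathscr X$. The maps $f$ and $c$ are real analytic near zero, with values in $\mathscr X$ and $\mathbb R$ respectively. Both vanish at zero together with their first derivatives.

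Put $\mathcal C\doteq D^2c(0)$. The problem is called *linear-quadratic* if $f=0$ and $c(y)=\frac12\langle y,\mathcal Cy\rangle$ near zero. On a short interval, let $\mathcal P,\mathcal Q,\mathcal R$ be the mild solutions of (1.1) and the auxiliary equations of [6],

$$\dot{\mathcal Q}=(\mathcal A'+\mathcal P\sigma\sigma')\mathcal Q,\qquad\dot{\mathcal R}=\mathcal Q'\sigma\sigma'\mathcal Q, \tag{4.3}$$

here initialized with $\mathcal P(0)=\mathcal R(0)=0$ and $\mathcal Q(0)=\mathcal I$. Fix any ball $\Omega\subset\mathscr U$ centred at zero.

**Lemma 4.2.** *Under Assumption 4.1, there are $\tau>0$ and a ball $\mathscr O$ about zero such that $W_t$ satisfies Assumption 2.1 for every $t\in(0,\tau]$. For a linear payoff $\eta\in\Omega$, an admissible input is optimal if and only if $w=\sigma'p$, where, in the mild sense,*

$$-\dot p=\mathcal A'p+Df(\xi)'p+\nabla c(\xi),\qquad p(t)=\eta. \tag{4.4}$$

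*For that input, $\nabla_xW_t=p(0)$ and $\nabla_\eta W_t=\xi(t)$. The paths $\xi,p$ depend analytically on $(x,\eta)$, and*

$$W_t(x,\eta)=\tfrac12\langle x,\mathcal P(t)x\rangle+\langle x,\mathcal Q(t)\eta\rangle+\tfrac12\langle\eta,\mathcal R(t)\eta\rangle+O(\|(x,\eta)\|^3). \tag{4.5}$$

*If $(\mathcal A,\sigma)$ is approximately controllable on $[0,t]$, then $\mathcal R(t)$ has dense range. In finite dimensions, $W_t(x,\eta)$ is jointly analytic in $(t,x,\eta)$ near $[0,\tau]\times\{0\}\times\{0\}$.*

*Proof.* See Appendix B. $\square$

**Assumption 4.3.** For every $t\in(0,\tau]$, the pair $(\mathcal A,\sigma)$ is approximately controllable on $[0,t]$, and $\mathcal Q(t)$ is injective.

**Remark 4.4.** The second condition is a backward uniqueness property. Indeed, $q(t)=\mathcal Q(t)\eta$ solves $\dot q=\mathcal A'q+g$ with $\|g\|\le\mathrm{const}\,\|q\|$. It holds by Gronwall's inequality if $\mathcal A$ generates a group. It also holds if $\mathcal A$ is a bounded perturbation of a self-adjoint generator, since a solution of such an inequality that vanishes at one time then vanishes at all earlier times [16]. In finite dimensions, Assumption 4.3 is just the Kalman rank condition.

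### 4.2. The dichotomy

**Theorem 4.5.** *Let Assumptions 4.1 and 4.3 hold, and suppose that the problem is not linear-quadratic.*

*(i) There are arbitrarily short horizons $t$ at which, for some $u\in\Omega$, the restriction of $W_t(\cdot,u)$ to some line segment in $\mathscr O$ has no entire extension.*

*(ii) Suppose also that one of the following holds:*

* *(a) $\mathscr X$ is finite-dimensional;*
* *(b) $D^2f(0)=0$ and $D^3c(0)=0$;*
* *(c) $f$ and $\nabla c$ are analytic and globally Lipschitz on $\mathscr X$.*

*Let $\mathscr Z\subset\mathscr X$ be any subspace of finite dimension $n\ge1$. Then there are arbitrarily short horizons $t$ with the following property. For every $x$ in a dense open subset of $\mathscr O$, the bounds (3.2) hold on each closed ball of $x+\mathscr Z$ that is centred at $x$ and contained in $\mathscr O$. The conclusion of Theorem 3.3 also holds at $x$, for every non-zero $h\in\mathscr Z$.*

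*(iii) If $\dim\mathscr X=n<\infty$, then for all but finitely many $t\in(0,\tau]$, the bounds (3.2) hold on every closed $n$-dimensional ball in $\mathscr O$.*

The proof rests on recovering the dynamics from the Riccati formula. Write $F_t,\mathcal G_t$ for the objects of Section 2.1 at horizon $t$, and define the homogeneous quadratic map

$$\Gamma_t(\eta)\doteq\tfrac12\nabla_x\langle\eta,\mathcal G_t(x)\eta\rangle\big|_{x=0}.$$

**Lemma 4.6.** *Let Assumptions 4.1 and 4.3 hold. Suppose that for some $t_0\in(0,\tau]$, every $x\in\mathscr O$ is a Riccati point at every horizon in $(0,t_0]$. If $\Gamma_t=0$ at all these horizons, or if one of (a), (b), (c) holds, then the problem is linear-quadratic.*

*Proof.* Fix $t\le t_0$. Let $(\xi,p)$ be the optimal pair for $x=0$ and a small linear payoff $\eta$. By Lemma 4.2, its restriction to $[0,r]$ is optimal for horizon $r$ and linear payoff $p(r)$. Differentiating (2.4) with $\mathcal M=0$, and using (4.5), gives

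$$\xi(r)=\mathcal R(r)p(r),\qquad p(0)=\mathcal Q(r)p(r)+\Gamma_r(p(r)),\qquad0<r\le t. \tag{4.6}$$

*The case $\Gamma=0$.* Here $\mathcal Q(r)p(r)=\mathcal Q(t)\eta$. Injectivity of $\mathcal Q(r)$ shows that $p(r)$ is linear in $\eta$. By (4.6), so is $\xi(r)$.

In the mild form of (4.1), the term $\int_0^re^{\mathcal A(r-s)}f(\xi(s))\,ds$ is therefore both linear in $\eta$ and $O(\|\eta\|^2)$. It thus vanishes for every $r$. By the semigroup property,

$$\int_r^{r+\epsilon}e^{\mathcal A(r+\epsilon-s)}f(\xi(s))\,ds=0.$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $f(\xi(r))=0$. By continuity at $r=t$, $f(\mathcal R(t)\eta)=0$ for all small $\eta$. Each homogeneous Taylor term of $f$ then vanishes on the dense range of $\mathcal R(t)$, so $f=0$ near zero. The same argument applied to (4.4) gives $\nabla c(y)=\mathcal Cy$.

*Case (b).* The trajectory equals its linearization in $(x,w)$ up to terms of order three. For a linear terminal payoff, the functional maximized in (4.2) therefore has no cubic Taylor terms in $(x,w,\eta)$. Its nondegenerate maximum over $w$ has none in $(x,\eta)$. Since $\langle x,\Gamma_t(\eta)\rangle$ is such a term, $\Gamma_t=0$, and the first case applies.

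*Case (c).* Substituting $\xi=\mathcal Rp$ in (4.4) gives the closed terminal value problem

$$-\dot p=\mathcal A'p+Df(\mathcal Rp)'p+\nabla c(\mathcal Rp),\qquad p(t)=\eta.$$

Its nonlinear terms are analytic in $p$ and bounded by a constant times $\|p\|$. It therefore has a mild solution on $[0,t]$ for every $\eta\in\mathscr X$, and $\|p(0)\|\le\mathrm{const}\,\|\eta\|$. The implicit function theorem in $C([0,t];\mathscr X)$ shows that $p(0)$ is analytic in $\eta$.

By (4.6), $p(0)=\mathcal Q(t)\eta+\Gamma_t(\eta)$ near zero, and hence everywhere. Linear growth forces $\Gamma_t=0$, and the first case applies.

*Case (a).* The smooth function $W_t(x,\eta)$ satisfies

$$\partial_tW_t=\tfrac12\|\sigma'\nabla_xW_t\|^2+\langle\nabla_xW_t,\mathcal Ax+f(x)\rangle+c(x),$$

and it has degree at most two in $\eta$. The terms of degree four at $x=0$ give $\|\sigma'\Gamma_t(\eta)\|^2=0$. This holds for every $t\le t_0$, so (4.6) shows that $\sigma'\mathcal Q(r)p(r)$ is independent of $r$.

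Differentiate this identity, and the identity $\xi=\mathcal Rp$, at $r=t$. With $y=\mathcal R(t)\eta$, write

$$a_t(\eta)\doteq Df(y)'\eta+\nabla c(y)-\mathcal Cy=O(\|\eta\|^2).$$

Using (4.1) and (4.4), and removing the terms linear in $\eta$, leaves

$$\sigma'\mathcal Q(t)\,a_t(\eta)=0,\qquad f(y)=-\mathcal R(t)\,a_t(\eta). \tag{4.7}$$

The matrix $\mathcal R(t)$ is invertible. Hence every homogeneous Taylor term $f_j$ of $f$ satisfies $\sigma'\mathcal Q(t)\mathcal R(t)^{-1}f_j(y)=0$ for all $y$. For fixed $y$, (4.3) then gives

$$\frac{d}{dt}\big(\mathcal R^{-1}f_j(y)\big)=-\mathcal R^{-1}\mathcal Q'\sigma\,\sigma'\mathcal Q\mathcal R^{-1}f_j(y)=0.$$

Thus $f_j(y)=\mathcal R(t)v$ with $v$ independent of $t$. Letting $t\to0$ yields $f_j(y)=0$, so $f=0$. Now (4.7) gives $a_t=0$, that is, $\nabla c(y)=\mathcal Cy$. $\square$

*Proof of Theorem 4.5.* By (4.5) and (4.3), $DF_t(0)=\mathcal Q(t)'=e^{\mathcal At}+O(t)$. For all small $t$, this operator is injective on any given finite-dimensional subspace.

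If (i) failed, then Corollary 3.4 would apply at every sufficiently short horizon. All states would be Riccati points, with $\Gamma_t=0$. This contradicts Lemma 4.6.

Under the hypotheses of (ii), Lemma 4.6 provides arbitrarily short horizons at which some state is not a Riccati point. By Lemma 2.3, such states form a dense open set. By analyticity, so do the states at which $DF_t$ is injective on $\mathscr Z$. Theorems 3.1 and 3.3 apply at every point of the intersection.

For (iii), the horizons at which all states are Riccati points are common zeros of the Taylor coefficients of $D_\eta^3W_t(x,\eta)$ at $(x,\eta)=0$. These coefficients are analytic in $t$ near $[0,\tau]$. They are not all identically zero, by Lemma 4.6 and the proof of Lemma 2.3. There are therefore only finitely many such horizons. At any other horizon, $\mathcal Q(t)$ is invertible, and the preceding argument applies with $\mathscr Z=\mathscr X$. Every $n$-dimensional ball meets the resulting dense open set. $\square$

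### 4.3. Illustrative examples

*A reaction–diffusion equation.* On $\mathscr X=H_0^1(0,\pi)$, consider

$$\partial_t\xi=\partial_z^2\xi-\xi^3+b(z)\,w(t),\qquad c(\xi)=-\tfrac12\|\xi\|_{L^2}^2,$$

where $w$ is scalar and all sine coefficients of $b\in\mathscr X$ are non-zero. The Dirichlet Laplacian is self-adjoint with simple eigenvalues, so Assumption 4.3 holds. The nonlinearity is a continuous cubic polynomial, so (b) holds. Theorem 4.5(ii) therefore applies for every $n$, although there is only one input.

*One scalar nonlinearity.* On $\mathbb R^n$, let $k(x,y)=-\frac12|y-x|^2+a\cos y_1$ with $0<|a|<1$. For linear payoffs,

$$W(x,\eta)=\langle\eta,x\rangle+\tfrac12|\eta|^2+g(x_1+\eta_1),$$

where $g$ is bounded, analytic and non-constant. The widths of this subfamily decay at least geometrically. However, no state is a Riccati point and $DF$ is invertible, so the full family satisfies (3.2). Variation of the Hessian $\mathcal M$ is therefore essential in Theorem 3.1: it couples the nonlinearity to all $n$ directions.

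*An uncontrollable system.* Let $\dot\xi_1=\xi_1\xi_2+w$, $\dot\xi_2=0$ and $c=0$. Every state near zero is a Riccati point, with

$$\mathcal G_t(x)=\operatorname{diag}\Big(\int_0^te^{2x_2s}\,ds,\ 0\Big).$$

The value functionals are quadratic in $x_1$, so their widths decay at least geometrically although $n=2$. Thus Definition 2.2 must allow $\mathcal G$ to depend on $x$, and controllability cannot be dropped from Theorem 4.5(iii).

## 5. Conclusion

For an analytic max-plus integral operator, rank-one changes of a quadratic payoff produce Taylor coefficients whose leading terms are fixed by one third derivative and the Catalan numbers. Under a rank condition, this leaves two possibilities. Either the operator obeys a Riccati formula at each state, or its value functionals have the same linear approximation exponent as general analytic functions. For controllable finite-dimensional systems of the form (4.1), the first possibility persists over an interval of horizons only in the linear-quadratic case.

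The width bound concerns linear spaces and does not exclude efficient nonlinear approximation. For infinite-dimensional systems satisfying neither (b) nor (c), only part (i) of Theorem 4.5 has been proved.

## Appendix A. Catalan numbers and potential theory

The Catalan numbers are defined by $\kappa_0=1$ and $\kappa_{j+1}=\sum_{i=0}^j\kappa_i\kappa_{j-i}$. They satisfy (see [1])

$$(j+2)\,\kappa_{j+1}=2(2j+1)\,\kappa_j,\qquad\det(\kappa_{i+j})_{i,j=0}^{m-1}=1.$$

**Lemma A.1.** *Let $\varphi$ be holomorphic with $|\varphi|\le1$ on the polydisc of radius $r$ about zero in $\mathbb C^d$. Suppose that $|\varphi|\le\epsilon\le1$ at its real points. Then $|\varphi|\le\epsilon^{1/2}$ on the closed polydisc of radius $r/4$.*

*Proof.* Write a point of the smaller polydisc as $a+ib$, with $a,b$ real. The function $z\mapsto\varphi(a+zb)$ is bounded by one for $|z|<3$, and by $\epsilon$ on $(-3,3)$. In the upper half-disc, this diameter has harmonic measure $1-\frac4\pi\arctan\frac13>\frac12$ at $z=i$. The two-constants theorem [21] gives the result. $\square$

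**Theorem A.2** (Pólya [20]; see also [11, Chapter VII]). *Let $E\subset\mathbb C$ be compact with connected complement. If $\sum_{j\ge0}b_jz^{-j-1}$ converges near infinity and extends holomorphically to $\mathbb C\setminus E$, then*

$$\limsup_{m\to\infty}\big|\det(b_{i+j})_{i,j=0}^{m-1}\big|^{1/m^2}\le\operatorname{cap}E.$$

The complement of a compact set of zero capacity is always connected [21].

**Lemma A.3.** *If $\pi$ is a monic polynomial of degree $d\ge1$, then $\{\nu\in\mathbb R:|\pi(\nu)|\le\delta^d\}$ has Lebesgue measure at most $4\delta$.*

*Proof.* The corresponding subset of $\mathbb C$ has capacity $\delta$. A compact subset of $\mathbb R$ has measure at most four times its capacity. Both facts are in [21, Chapter 5]. $\square$

## Appendix B. Proof of Lemma 4.2

Choose $\delta>0$ so that $f$ and $c$ have bounded holomorphic extensions to the complex ball of radius $2\delta$. Their first two derivatives are then bounded on the ball of radius $\delta$. Let $m_0\doteq\sup_{t\le1}\|e^{\mathcal At}\|$, and give $\mathscr O$ the radius $\delta/(6m_0)$.

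Take $\tau$ small, $t\le\tau$, and complex $x,w$ with $\|x\|<\delta/(2m_0)$ and $\|w\|<2$. Picard iteration gives a trajectory in the ball of radius $\delta$. It is holomorphic in $(x,w)$, with $D_w\xi=O(\sqrt\tau)$ and $D_w^2\xi=O(\tau)$ uniformly.

Write the functional in (4.2) as $J=J_0-\frac12\langle w,w\rangle$, extending the inner product bilinearly. Then $\nabla_wJ_0=O(\sqrt\tau)$ and $D_w^2J_0=O(\tau)$, uniformly for $u$ in the complex ball with three times the radius of $\Omega$. For small $\tau$, the map $w\mapsto\nabla_wJ_0$ is thus a contraction of the closed unit ball into the ball of radius $1/2$.

Its fixed point is holomorphic in $(x,u)$ and is real for real data. Since $J$ is strictly concave on the real unit ball, this fixed point is its only critical point there and is its maximizer. Evaluating $J$ at the fixed point verifies Assumption 2.1.

For a linear payoff, differentiation of $J$ using the adjoint equation (4.4) gives

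$$\nabla_wJ=\sigma'p-w,\qquad\nabla_xJ=p(0),\qquad\nabla_\eta J=\xi(t).$$

The optimality criterion and the two gradient formulas follow. The costate is analytic in $(x,\eta)$ because it solves a linear Volterra equation with analytic data.

At $(x,\eta)=0$ the maximizer is $w=0$. The quadratic Taylor part of $W_t$ is therefore the maximum of the quadratic Taylor part of $J$. This is a linear-quadratic problem, and completion of squares gives (4.5), as in [2] and [6, Section 3.1]. On a short horizon, that calculation needs neither a sign condition on $\mathcal C$ nor invertibility of $\mathcal A$.

Maximizing the same quadratic functional at $x=0$ also gives $\mathcal R(t)=\mathcal L\mathcal H^{-1}\mathcal L'$. Here $\mathcal Lw=\int_0^te^{\mathcal A(t-s)}\sigma w(s)\,ds$, and $\mathcal H=-D_w^2J$ is coercive. Approximate controllability makes $\mathcal L'$ injective. Then $\mathcal R(t)$ is injective and self-adjoint, so it has dense range.

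Finally, in finite dimensions, put $w=\sigma'p$ and rescale (4.1) and (4.4) to the interval $[0,1]$. The horizon $t$ then enters as a factor in the right-hand sides. The associated integral equations define a holomorphic contraction for small complex $(t,x,\eta)$. After reducing $\tau$, this proves the asserted joint analyticity. $\square$
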